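# Entropic Metrics and Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** *We determine all entropies for which the sum of the two conditional entropies is a metric on the partitions of every finite set. An entropy is here any nonnegative function of the relative block sizes that vanishes exactly on one-block partitions; neither continuity nor concavity is assumed. When conditioning weights each block by its relative size, the solutions are the concave entropies that satisfy a weak chain rule. Equivalently, they are the optimal expected costs of decision trees built from a list of priced tests. We also give a necessary and sufficient condition for weights that are any positive power of the relative size. For these weights and the Sharma–Mittal entropies, we find the exact parameter region in which the distance is a metric, and the exact region in which its quotient by the joint entropy is a metric.*

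**RÉSUMÉ.** *Nous déterminons toutes les entropies pour lesquelles la somme des deux entropies conditionnelles est une métrique sur les partitions de tout ensemble fini. Une entropie est ici une fonction positive des tailles relatives des blocs, nulle exactement sur les partitions à un bloc. Lorsque chaque bloc est pondéré par sa taille relative, les solutions sont les entropies concaves qui vérifient une règle de chaîne faible, c'est-à-dire les coûts moyens optimaux d'arbres de décision construits à partir de tests tarifés. Nous traitons aussi les poids en puissance et obtenons les domaines exacts des paramètres pour les entropies de Sharma–Mittal.*

**KEYWORDS:** *conditional entropy, metric, partition, concavity, decision tree, Sharma–Mittal entropy*

**MOTS-CLÉS :** *entropie conditionnelle, métrique, partition, concavité, arbre de décision, entropie de Sharma–Mittal*

## 1. Introduction

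In [SIM 03] Simovici and Jaroszewicz constructed two metrics on partitions from each of the entropies

$$\mathcal H_\beta(p_1,\dots,p_k)=\frac{1}{\beta-1}\Big(1-\sum_{i=1}^k p_i^\beta\Big),\qquad \beta\ge 1,$$

where the limiting case $\beta=1$ is the Shannon entropy. They used these metrics to select splitting attributes in decision trees. In this paper we find all the entropies for which their constructions give metrics.

Ground sets are finite and nonempty. We write $\mathsf{PART}(A)$ for the set of partitions of $A$, $\omega_A$ for the partition with one block, and $\iota_A$ for the partition into singletons. The relation $\pi\le\sigma$ means that $\pi$ refines $\sigma$, and $\pi\wedge\sigma$ is the coarsest common refinement. The trace $\pi_C$ of $\pi$ on $C\subseteq A$ consists of the nonempty sets $B\cap C$ with $B\in\pi$. For partitions $\pi,\theta$ of disjoint sets, $\pi+\theta$ is formed by the blocks of both.

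**Definition 1.1** An *entropy* is a function $\mathcal H$ from partitions of finite sets to $\mathbb R_{\ge0}$ such that, for $\pi\in\mathsf{PART}(A)$, the value $\mathcal H(\pi)$ depends only on the multiset of relative sizes $|B|/|A|$, $B\in\pi$, and is zero if and only if $\pi=\omega_A$.

For a *weight exponent* $\gamma>0$ and $\pi,\sigma\in\mathsf{PART}(A)$ let

$$\mathcal H(\pi|\sigma)=\sum_{C\in\sigma}\Big(\frac{|C|}{|A|}\Big)^{\gamma}\mathcal H(\pi_C),\qquad d(\pi,\sigma)=\mathcal H(\pi|\sigma)+\mathcal H(\sigma|\pi),$$

$$e(\pi,\sigma)=\frac{2d(\pi,\sigma)}{d(\pi,\sigma)+\mathcal H(\pi)+\mathcal H(\sigma)},\qquad f(\pi,\sigma)=\frac{d(\pi,\sigma)}{\mathcal H(\pi\wedge\sigma)},$$

with $e(\omega_A,\omega_A)=f(\omega_A,\omega_A)=0$. We say that one of these functions *is a metric* if it is a metric on $\mathsf{PART}(A)$ for every $A$. □

We have $\mathcal H(\pi|\sigma)=0$ exactly when $\sigma\le\pi$. Hence $d,e,f$ are symmetric and vanish exactly on the diagonal, and only the triangle inequality is in question. Note also that $d(\pi,\omega_A)=\mathcal H(\pi)$.

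For the Shannon entropy and $\gamma=1$, the metric property of $d$ and of $e=f$ is classical [RAJ 61, MÁN 91]. For $\mathcal H_\beta$ with $\beta>1$, two exponents have been studied. When $\gamma=1$, both $d$ and $e$ are metrics [SIM 03, Corollary 2.13 and Theorem 2.14]; the result on $d$ was found again by Rastegin [RAS 14]. When $\gamma=\beta$, an exact chain rule holds [DAR 70], and Furuichi used it to prove that $d$ and $e=f$ are metrics [FUR 06]. Particular metrics of this kind are singled out by the axioms of [MEI 05, SIM 07]. We are not aware of an earlier necessary and sufficient condition on a general entropy.

Section 2 gives such a condition for every $\gamma>0$ and shows that $d$ is a metric if and only if $e$ is. Section 3 contains the main result, Theorem 3.4, which describes all solutions in the setting $\gamma=1$ of [SIM 03]. Its central step is that the triangle inequality forces concavity, without any regularity assumption. Section 4 finds the exact parameter regions for the Sharma–Mittal entropies. In particular, for $\mathcal H_\beta$ each of $d,e,f$ is a metric if and only if $1\le\gamma\le\beta$.

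Let $\Delta_k$ be the set of probability vectors with $k$ rational entries. We regard an entropy as a symmetric function on each $\Delta_k$ by ignoring zero entries. It is *concave* if

$$\mathcal H((1-t)a+tb)\ge(1-t)\mathcal H(a)+t\mathcal H(b)$$

for all $k$, all $a,b\in\Delta_k$ and all rational $t\in[0,1]$.

## 2. A Criterion for the Metric Property

In this section $\mathcal H$ is any entropy and $\gamma>0$. Consider the following conditions, each required for all $A$ and all $\pi,\sigma\in\mathsf{PART}(A)$.

**(C1)** If $\pi\le\sigma$, then $\mathcal H(\sigma)\le\mathcal H(\pi)$.

**(C2)** $\mathcal H(\pi\wedge\sigma)\le\mathcal H(\sigma)+\mathcal H(\pi|\sigma)$.

**(C3)** $\mathcal H(\pi|\sigma)+\mathcal H(\sigma|\pi)\le\mathcal H(\pi)+\mathcal H(\sigma)$.

We call (C2) the *weak chain rule*. Each condition can be applied to the traces on a block $D$ of a third partition $\rho$. Multiplying by $(|D|/|A|)^\gamma$ and summing over $D$ gives, respectively,

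$$\mathcal H(\sigma|\rho)\le\mathcal H(\pi|\rho)\quad\text{if }\pi\le\sigma,\tag{1}$$

$$\mathcal H(\pi\wedge\sigma|\rho)\le\mathcal H(\sigma|\rho)+\mathcal H(\pi|\sigma\wedge\rho),\tag{2}$$

$$\mathcal H(\pi|\sigma\wedge\rho)+\mathcal H(\sigma|\pi\wedge\rho)\le\mathcal H(\pi|\rho)+\mathcal H(\sigma|\rho).\tag{3}$$

To compare different ground sets, put $\overline{\mathcal H}(\pi)=|A|^\gamma\mathcal H(\pi)$ and $\overline d(\pi,\sigma)=|A|^\gamma d(\pi,\sigma)$ for $\pi,\sigma\in\mathsf{PART}(A)$. Then

$$\overline d(\pi,\sigma)=\sum_{C\in\sigma}\overline{\mathcal H}(\pi_C)+\sum_{B\in\pi}\overline{\mathcal H}(\sigma_B).$$

Consequently, if $\pi',\sigma'$ are partitions of a set disjoint from $A$, then

$$\overline d(\pi+\pi',\sigma+\sigma')=\overline d(\pi,\sigma)+\overline d(\pi',\sigma').\tag{4}$$

The formula for $e$ remains valid with $\overline d$ and $\overline{\mathcal H}$ in place of $d$ and $\mathcal H$.

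**Lemma 2.1** *If $d$ is a metric, then (C1), (C2) and (C3) hold.*

**Proof.** Conditions (C2) and (C3) are the triangle inequalities

$$d(\pi\wedge\sigma,\omega_A)\le d(\pi\wedge\sigma,\sigma)+d(\sigma,\omega_A),\qquad d(\pi,\sigma)\le d(\pi,\omega_A)+d(\omega_A,\sigma).$$

For (C1) it is enough to prove $\mathcal H(\rho)\le\mathcal H(\rho')$ when $\rho'$ is obtained from $\rho\in\mathsf{PART}(B)$ by splitting one block $K$. This is clear if $K=B$. Otherwise write $\rho=\omega_K+\theta$. Take a copy $B'$ of $B$ with $B\cap B'=K$, and let $\theta'$ be the copy of $\theta$ on $B'-K$. On $B\cup B'$ define

$$\pi=\omega_B+\theta',\qquad \tau=\omega_{B'}+\theta,\qquad \sigma=\rho'_K+\theta+\theta'.$$

The traces $\tau_B$ and $\pi_{B'}$ are copies of $\rho$, while $\sigma_B$ and $\sigma_{B'}$ are copies of $\rho'$. All other traces that occur in the three distances have one block. Thus

$$\overline d(\pi,\tau)=2\overline{\mathcal H}(\rho),\qquad \overline d(\pi,\sigma)=\overline d(\sigma,\tau)=\overline{\mathcal H}(\rho'),$$

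and the triangle inequality gives $\mathcal H(\rho)\le\mathcal H(\rho')$. ∎

The proofs in [SIM 03, FUR 06, RAS 14] rely on the fact that conditioning reduces entropy. The next lemma needs only the symmetrized form (C3) of this property.

**Lemma 2.2** *Assume (C2) and (C3). If $\pi,\sigma,\tau\in\mathsf{PART}(A)$ and $\mu=\pi\wedge\sigma\wedge\tau$, then*

$$d(\pi,\sigma)+d(\sigma,\tau)\ge\mathcal H(\mu|\pi)+\mathcal H(\mu|\tau).$$

**Proof.** Applying (3) to $\mathcal H(\pi|\sigma)+\mathcal H(\tau|\sigma)$, and then (2) twice, we obtain

$$\begin{aligned}
d(\pi,\sigma)+d(\sigma,\tau)&\ge\big[\mathcal H(\sigma|\pi)+\mathcal H(\tau|\sigma\wedge\pi)\big]+\big[\mathcal H(\sigma|\tau)+\mathcal H(\pi|\sigma\wedge\tau)\big]\\
&\ge\mathcal H(\tau\wedge\sigma|\pi)+\mathcal H(\pi\wedge\sigma|\tau)\\
&=\mathcal H(\mu|\pi)+\mathcal H(\mu|\tau).
\end{aligned}$$

∎

**Lemma 2.3** *If $e$ is a metric and $\rho\in\mathsf{PART}(E)$, then $\overline{\mathcal H}(\rho+\theta)$ is unbounded as $\theta$ ranges over the partitions of sets disjoint from $E$.*

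**Proof.** Suppose that $M$ is an upper bound. Let $\rho'$ be a copy of $\rho$ on a set $E'$, and let $|B|=|B'|=N$, with $E,E',B,B'$ pairwise disjoint. Put

$$\pi=\rho+\rho'+\{B,B'\},\qquad\tau=\rho+\rho'+\omega_{B\cup B'},\qquad\sigma=\{E\cup B,\,E'\cup B'\},$$

and $g=(2N)^\gamma\mathcal H(\frac12,\frac12)$. Then $\overline{\mathcal H}(\pi),\overline{\mathcal H}(\tau)\le M$ and $\overline{\mathcal H}(\sigma)\ge g$. With $m=\overline{\mathcal H}(\rho+\omega_B)\le M$, we have

$$\overline d(\pi,\tau)=g,\qquad\overline d(\pi,\sigma)=2m,\qquad\overline d(\sigma,\tau)=g+2m.$$

Therefore

$$\frac{2g}{g+2M}\le e(\pi,\tau)\le e(\pi,\sigma)+e(\sigma,\tau)\le\frac{4M}{g}+\frac{g+2M}{g}.$$

Letting $N\to\infty$ gives $2\le1$, a contradiction. ∎

The passage from $d$ to $e$ in the next theorem is the well-known Steinhaus transform, and its proof follows [SIM 03, Theorem 2.14].

**Theorem 2.4** *For every entropy $\mathcal H$ and every $\gamma>0$, the following are equivalent:*

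*(i) $d$ is a metric;*

*(ii) $e$ is a metric;*

*(iii) conditions (C1), (C2) and (C3) hold.*

*When they hold, $0\le e\le1$.*

**Proof.** Lemma 2.1 shows that (i) implies (iii). The converse follows from Lemma 2.2, since (1) gives $\mathcal H(\mu|\pi)\ge\mathcal H(\tau|\pi)$ and $\mathcal H(\mu|\tau)\ge\mathcal H(\pi|\tau)$. The bound $e\le1$ is (C3).

Assume (i), and let $\pi\ne\tau$. Put $T=d(\pi,\sigma)+d(\sigma,\tau)$ and $h=\mathcal H(\pi)+\mathcal H(\tau)>0$. The number $\mathcal H(\sigma)=d(\sigma,\omega_A)$ is at most $d(\sigma,\tau)+\mathcal H(\tau)$ and at most $d(\pi,\sigma)+\mathcal H(\pi)$. So the denominators of $e(\pi,\sigma)$ and $e(\sigma,\tau)$ do not exceed $T+h$, and

$$e(\pi,\sigma)+e(\sigma,\tau)\ge\frac{2T}{T+h}\ge\frac{2d(\pi,\tau)}{d(\pi,\tau)+h}=e(\pi,\tau).$$

Finally, assume (ii). For $\pi,\sigma,\tau\in\mathsf{PART}(A)$ let $x=\overline d(\pi,\sigma)$, $y=\overline d(\sigma,\tau)$ and $z=\overline d(\pi,\tau)$. Take three disjoint copies of $A$ and a further set with a partition $\theta$. Listing the summands in the order of the copies, define

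$$\pi^*=\pi+\sigma+\tau+\theta,\qquad\sigma^*=\sigma+\pi+\tau+\theta,\qquad\tau^*=\tau+\pi+\sigma+\theta.$$

These partitions have the same block sizes, so $\overline{\mathcal H}$ has a common value $h$ on them. By (4),

$$\overline d(\pi^*,\sigma^*)=2x,\qquad\overline d(\sigma^*,\tau^*)=2y,\qquad\overline d(\pi^*,\tau^*)=x+y+z.$$

The triangle inequality for $e$, multiplied by $h$, implies

$$\frac{2h}{x+y+z+2h}\,(x+y+z)\le2x+2y.$$

By Lemma 2.3 we can choose $\theta$ to make $h$ arbitrarily large. Hence $z\le x+y$, which proves (i). ∎

In [SIM 03, Theorem 3.1] it is shown, for $\mathcal H_\beta$ with $\beta\ge1$ and $\gamma=1$, that splitting a pure block cannot bring an attribute closer to the target. For $d$, this turns out to be a consequence of the metric property alone.

**Corollary 2.5** *Let $d$ be a metric, and let $\pi'$ be obtained from $\pi$ by splitting a block that is contained in a block of $\sigma$. Then $d(\pi,\sigma)\le d(\pi',\sigma)$.*

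**Proof.** The traces of $\sigma$ on the split block and on its parts have entropy zero, so $\mathcal H(\sigma|\pi)=\mathcal H(\sigma|\pi')$. Moreover $\mathcal H(\pi|\sigma)\le\mathcal H(\pi'|\sigma)$ by (1). ∎

## 3. Concavity and Decision Trees

We begin with two standard consequences of concavity.

**Lemma 3.1** *If $\mathcal H$ is concave and $\gamma\ge1$, then (C1) holds and $\mathcal H(\pi|\sigma)\le\mathcal H(\pi)$ for all $\pi,\sigma$. In particular, (C3) holds.*

**Proof.** The vector $(x,y,p_3,\dots)$ is a convex combination of $(x+y,0,p_3,\dots)$ and $(0,x+y,p_3,\dots)$, which have equal entropy. This gives (C1). The distribution of $\pi$ is the average of the distributions of the traces $\pi_C$, $C\in\sigma$, with weights $|C|/|A|\ge(|C|/|A|)^\gamma$. This gives the second assertion. ∎

DeGroot [DEG 62] showed that concavity is equivalent to the requirement that no experiment increase the expected uncertainty. Condition (C3) appears to be weaker, because an increase in one of its terms could be offset by a decrease in the other. For $\gamma=1$ it is nevertheless sufficient.

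**Theorem 3.2** *Let $\gamma=1$. An entropy satisfies (C3) if and only if it is concave.*

**Proof.** By Lemma 3.1 we need only derive concavity from (C3).

Let $P$ be a symmetric $k\times k$ matrix with nonnegative rational entries, whose vector of row sums $p$ belongs to $\Delta_k$ and has positive entries. After clearing denominators, $P$ is the contingency table of two partitions. By symmetry, their entropies are equal, and so are their two conditional entropies. Writing $P_i$ for the $i$-th row, we obtain from (C3)

$$\sum_{i=1}^kp_i\,\mathcal H(P_i/p_i)\le\mathcal H(p).\tag{5}$$

*Positive endpoints.* Let $a\ne b$ be vectors in $\Delta_k$ all of whose entries are at least $\delta>0$. Put $u=b-a$, and for rational $t\in[0,1]$ define

$$\psi(t)=\mathcal H(a+tu)-(1-t)\mathcal H(a)-t\mathcal H(b).$$

Let $m=\inf\psi$. This number is finite because $\mathcal H\ge0$, and $m\le0$ because $\psi(0)=\psi(1)=0$. We show that $m=0$.

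Fix a rational $t\in(0,1)$ and let $p=a+tu$. Let $\varepsilon>0$ be the largest number such that

$$t_i=t+\varepsilon u_i/p_i\in[0,1]\qquad\text{for }1\le i\le k.$$

It exists because $u\ne0$, it is rational, and at least one $t_i$ equals $0$ or $1$. The matrix $P_{ij}=p_ip_j+\varepsilon u_iu_j$ is symmetric, and its $i$-th row is $p_i(a+t_iu)$. It is therefore nonnegative, with row sums $p$. Since $\sum_iu_i=0$, we also have $\sum_ip_it_i=t$. So (5) gives

$$\psi(t)\ge\sum_{i=1}^kp_i\psi(t_i)\ge(1-\delta)m,$$

where the last step uses that one term, of weight at least $\delta$, is zero. The bound $\psi(t)\ge(1-\delta)m$ holds at $t=0$ and $t=1$ as well. Thus $m\ge(1-\delta)m$, and $m=0$.

*Arbitrary endpoints.* Let $a,b\in\Delta_k$ and $p=(1-t)a+tb$, with $t\in(0,1)$ rational. After deleting the coordinates in which both $a$ and $b$ vanish, $p$ is positive. For rational $\eta\in(0,1)$ consider the positive vectors

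$$a^\eta=(1-\eta)a+\eta p,\qquad b^\eta=(1-\eta)b+\eta p.$$

We claim that $\mathcal H(a^\eta)\ge(1-\eta)\mathcal H(a)$. If $a$ is positive, this follows from the first case. Otherwise let $I$ be the support of $a$. Write $a^\eta=v+w$, with $v$ supported on $I$ and $w$ on its complement, and put $\lambda=\sum_iv_i\in(0,1)$. Inequality (5) for the matrix

$$P_{ij}=\frac{v_iv_j}{\lambda}+\frac{w_iw_j}{1-\lambda}$$

gives $\mathcal H(a^\eta)\ge\lambda\mathcal H(v/\lambda)$. The vector $v/\lambda$ is a convex combination of $a$, with weight $(1-\eta)/\lambda$, and of the normalized restriction of $p$ to $I$. Both are positive on $I$, so the first case yields $\lambda\mathcal H(v/\lambda)\ge(1-\eta)\mathcal H(a)$. This proves the claim, which applies equally to $b$.

Since $p=(1-t)a^\eta+tb^\eta$, the first case now gives

$$\mathcal H(p)\ge(1-\eta)\big[(1-t)\mathcal H(a)+t\mathcal H(b)\big].$$

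Letting $\eta\to0$ completes the proof. ∎

We next introduce a construction that produces every solution for $\gamma=1$. A vector $c=(c_1,\dots,c_k)$ will represent a test with $k$ outcomes, in which outcome $j$ costs $c_j$.

**Definition 3.3** A *price list* is a nonempty set $Q\subseteq\bigcup_{k\ge2}\mathbb R^k_{\ge0}$ for which there is $\kappa>0$ such that every vector in $Q$ has at most one entry smaller than $\kappa$.

A *$Q$-tree* is a finite rooted tree in which the edges leaving each internal node are labelled by the entries of some vector of $Q$. A $Q$-tree *for* $\pi\in\mathsf{PART}(A)$ has, in addition, the blocks of $\pi$ assigned to distinct leaves; some leaves may be unused. Its *cost* is $\sum_{B\in\pi}\frac{|B|}{|A|}\ell_B$, where $\ell_B$ is the sum of the labels on the path from the root to the leaf of $B$. We denote by $\mathcal H_Q(\pi)$ the infimum of the costs of all $Q$-trees for $\pi$. □

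The function $\mathcal H_Q$ is an entropy. It is finite and depends only on the relative block sizes, and the one-node tree shows that $\mathcal H_Q(\omega_A)=0$. If $\pi$ has two distinct blocks, their paths separate at some node, where one of them pays at least $\kappa$. Hence $\mathcal H_Q(\pi)\ge\kappa/|A|>0$.

The representation of a concave function as a minimal expected loss is familiar from decision theory [DEG 62, GRÜ 04]. The proof below combines it with the observation that the weak chain rule corresponds to attaching trees to the leaves of a tree.

**Theorem 3.4** *Let $\gamma=1$. For every entropy $\mathcal H$, the following are equivalent:*

*(i) $d$ is a metric;*

*(ii) $e$ is a metric;*

*(iii) $\mathcal H(\pi|\tau)\le\mathcal H(\pi|\sigma)+\mathcal H(\sigma|\tau)$ for all $A$ and all $\pi,\sigma,\tau\in\mathsf{PART}(A)$;*

*(iv) $\mathcal H$ is concave and satisfies the weak chain rule (C2);*

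*(v) $\mathcal H=\mathcal H_Q$ for some price list $Q$.*

**Proof.** Statements (i) and (ii) are equivalent by Theorem 2.4, and they imply (iv) by Lemma 2.1 and Theorem 3.2.

From (iv) we obtain (iii) as in [SIM 03, Corollary 2.12]. Lemma 3.1 gives (C1) and, when applied inside the blocks of $\sigma$, the inequality $\mathcal H(\pi|\sigma\wedge\tau)\le\mathcal H(\pi|\sigma)$. So, by (1) and (2),

$$\mathcal H(\pi|\tau)\le\mathcal H(\pi\wedge\sigma|\tau)\le\mathcal H(\sigma|\tau)+\mathcal H(\pi|\sigma\wedge\tau)\le\mathcal H(\sigma|\tau)+\mathcal H(\pi|\sigma).$$

Adding (iii) to the same inequality with $\pi$ and $\tau$ exchanged gives (i). It remains to compare (iv) and (v).

Assume (v). Let $p=(1-t)a+tb$ with $0<t<1$. The supports of $a$ and $b$ lie in that of $p$, so a $Q$-tree for $p$ also serves for $a$ and for $b$. Its cost is linear in the distribution, and is therefore at least $(1-t)\mathcal H_Q(a)+t\mathcal H_Q(b)$. Taking the infimum proves concavity.

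Next, take a $Q$-tree $T$ for $\sigma$ and attach, at the leaf of each $C\in\sigma$, a $Q$-tree $T_C$ for $\pi_C$. The result is a $Q$-tree for $\pi\wedge\sigma$ of cost

$$\operatorname{cost}(T)+\sum_{C\in\sigma}\frac{|C|}{|A|}\operatorname{cost}(T_C).$$

Taking infima proves (C2).

Conversely, assume (iv), and define

$$Q=\bigcup_{k\ge2}\{c\in\mathbb R^k\mid c\cdot r\ge\mathcal H(r)\text{ for all }r\in\Delta_k\}.$$

For $c\in Q$ we have $c_i\ge0$, and $(c_i+c_j)/2\ge\mathcal H(\frac12,\frac12)$ whenever $i\ne j$. So we may take $\kappa=\mathcal H(\frac12,\frac12)$. The next step will show in particular that $Q$ is nonempty.

By symmetry and concavity, $\mathcal H$ is bounded on $\Delta_k$ by its value at the uniform vector. For a real probability vector $z$, let $\widehat{\mathcal H}(z)$ be the supremum of $\sum_j\lambda_j\mathcal H(r^j)$ over all finite convex combinations $z=\sum_j\lambda_jr^j$ with $r^j\in\Delta_k$ and real weights. This is a finite concave function. If $z\in\Delta_k$ and the $r^j$ are fixed, the admissible weights form a polytope with rational vertices, so the maximum is attained at rational weights. Hence $\widehat{\mathcal H}=\mathcal H$ on $\Delta_k$.

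At a positive vector $p\in\Delta_k$, $k\ge2$, the function $\widehat{\mathcal H}$ has a supporting affine function, which on the simplex can be written as $z\mapsto c\cdot z$. Then $c\in Q$ and $c\cdot p=\mathcal H(p)$. The tree consisting of the single test $c$ shows that $\mathcal H_Q(p)\le\mathcal H(p)$.

For the reverse inequality we prove, by induction on the height, that every $Q$-tree for $\pi$ costs at least $\mathcal H(\pi)$. At height zero $\pi=\omega_A$, and the assertion is clear. Otherwise let $c$ be the test at the root, and let $r$ be the vector of the proportions of $A$ sent to its children. The nonempty sets sent to the children form a partition $\sigma\ge\pi$. By the inductive hypothesis and (C2), the cost is at least

$$c\cdot r+\mathcal H(\pi|\sigma)\ge\mathcal H(\sigma)+\mathcal H(\pi|\sigma)\ge\mathcal H(\pi).$$

Thus $\mathcal H=\mathcal H_Q$. ∎

**Example 3.5** For $Q=\{(0,1)\}$ we get $\mathcal H_Q(p)=1-\max_ip_i$. Indeed, at most one leaf is free, and all other leaves can be given cost $1$. Up to a factor, $d$ is then van Dongen's metric [DON 00].

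For $Q=\{(1,1)\}$, the value $\mathcal H_Q(p)$ is the expected length of a Huffman code for $p$ [HUF 52]. So the exact optimal code length yields metrics $d$ and $e$ for $\gamma=1$, just as its lower bound, the Shannon entropy, does. The same is true of optimal prefix codes with arbitrary positive letter costs $c_1,\dots,c_k$, $k\ge2$. □

The hypothesis $\gamma=1$ cannot be replaced by $\gamma\ge1$ in Theorem 3.4.

**Theorem 3.6** *For every $\gamma>1$ there is an entropy for which $d$ is a metric, but which is not concave and violates the inequality in Theorem 3.4(iii).*

**Proof.** Choose $0<\varepsilon\le2^{-\gamma}$ such that $(1+\varepsilon)\big(1+(3/4)^{\gamma-1}\big)\le2$. Then also $(1+\varepsilon)(3/4)^{\gamma-1}\le1$. Let $\mathcal H(p)$ be $0$ if $\max p_i=1$, be $1$ if $\frac12<\max p_i<1$, and be $1+\varepsilon$ if $\max p_i\le\frac12$.

Condition (C1) is clear, and (C2) is an equality for $\sigma=\omega_A$. For other $\sigma$, the difference $\mathcal H(\pi\wedge\sigma)-\mathcal H(\sigma)$ is $0$ or $\varepsilon$. In the second case a block of relative size greater than $\frac12$ is split, so $\mathcal H(\pi|\sigma)\ge2^{-\gamma}\ge\varepsilon$.

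Condition (C3) is an equality if one of the partitions is $\omega_A$. Otherwise it suffices to show $d(\pi,\sigma)\le2$. If $x$ is the largest relative block size of $\sigma$, then $\mathcal H(\pi|\sigma)\le(1+\varepsilon)x^{\gamma-1}$, and similarly with the roles exchanged. This settles the case in which one of the two partitions has all relative sizes at most $\frac34$.

In the remaining case, the largest blocks $B\in\pi$ and $C\in\sigma$ share more than half of $A$, so $\mathcal H(\pi_C)\le1$. Every other block of $\sigma$ has relative size $y<\frac14$ and contributes at most $(1+\varepsilon)y^\gamma\le y$. Hence $\mathcal H(\pi|\sigma)\le1$, and likewise $\mathcal H(\sigma|\pi)\le1$. By Theorem 2.4, $d$ is a metric.

Finally, let $\pi$ have two blocks, of sizes $N+1$ and $N$, and let $\tau$ separate one point of the larger block from the rest of $A$. For large $N$,

$$\mathcal H(\pi|\tau)=\Big(\frac{2N}{2N+1}\Big)^\gamma(1+\varepsilon)>1=\mathcal H(\pi)=\mathcal H(\pi|\omega_A)+\mathcal H(\omega_A|\tau).$$

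So the inequality in Theorem 3.4(iii) fails, and $\mathcal H$ is not concave by Lemma 3.1. ∎

## 4. Exact Parameter Regions for Generalized Distances

For $\beta>0$ let $R_\beta(p)=\frac1{1-\beta}\ln\sum_ip_i^\beta$ be the Rényi entropy, with $R_1$ the Shannon entropy. For $q\in\mathbb R$ put

$$\varphi_q(r)=\frac{1-\exp((1-q)r)}{q-1}\quad(q\ne1),\qquad\varphi_1(r)=r.$$

Throughout this section $\gamma>0$ and $\mathcal H=\varphi_q\circ R_\beta$ is the entropy of Sharma and Mittal [SHA 75]. It equals $\mathcal H_\beta$ for $q=\beta$, the Rényi entropy for $q=1$, and Arimoto's entropy [ARI 71] for $q=2-1/\beta$. When $\beta,q>1$ we omit the immaterial factor $1/(q-1)$ and write

$$\mathcal H(p)=1-\Big(\sum_ip_i^\beta\Big)^s,\qquad s=\frac{q-1}{\beta-1}>0.$$

**Lemma 4.1** *If $d$ is a metric, then either $\beta=q=\gamma=1$, or $\beta,q>1$ and $\gamma\ge1$.*

**Proof.** Let $\pi$ and $\sigma$ be the rows and the columns of a $2\times2$ array. Both conditional entropies equal $2^{1-\gamma}\varphi_q(\ln2)$, so (C3) gives $\gamma\ge1$. Then (C2) gives $\varphi_q(2\ln2)\le2\varphi_q(\ln2)$. For $q<1$ the function $\varphi_q$ is strictly convex and vanishes at $0$, so we must have $q\ge1$.

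If $p'$ is obtained from $p$ by dividing an entry $x$ into $n$ equal parts, then (C2) states that

$$\mathcal H(p')\le\mathcal H(p)+x^\gamma\varphi_q(\ln n).\tag{6}$$

Suppose that $\beta\le1$. Take $p=(1-x,x)$ with $0<x<1$, and let $n\to\infty$.

- If $q>1$, then $R_\beta(p')\to\infty$, and (6) gives $(1-x^\gamma)/(q-1)\le\mathcal H(1-x,x)$. This is false for small $x$.
- If $q=1$ and $\beta<1$, then $\mathcal H(p')=\ln n+O(1)$, which contradicts (6).
- If $q=\beta=1$, then (6) reads $x\ln n\le x^\gamma\ln n$, so $\gamma=1$.

It remains to exclude $\beta>1$, $q=1$. Take $p=(\frac12,\frac1{2n},\dots,\frac1{2n})$ and $x=\frac12$. Then (6) implies $\ln(2n)\le\frac\beta{\beta-1}\ln2+\frac12\ln n$, which is false for large $n$. ∎

**Theorem 4.2** *The function $d$, or equivalently $e$, is a metric if and only if either $\beta=q=\gamma=1$, or $\beta,q>1$, $1\le\gamma\le\beta s$ and*

$$\big(x^\beta+(1-x)^\beta\big)^s-(1-x)^{\beta s}\le x^\gamma\qquad\text{for all }x\in[0,1].\tag{7}$$

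**Proof.** The Shannon case is classical. By Lemma 4.1 we may therefore assume that $\beta,q>1$ and $\gamma\ge1$.

Since the blocks of $\sigma$ can be split one after another, (C2) is equivalent to its special case in which a single block is split. Let $x$ be the relative size of this block. Let $z\in[0,(1-x)^\beta]$ be the sum of the $\beta$-th powers of the other relative sizes, and let $u\in(0,1]$ be the sum of the $\beta$-th powers of the proportions in which the block is split. The condition is

$$(z+x^\beta)^s-(z+ux^\beta)^s\le x^\gamma(1-u^s).\tag{8}$$

Suppose that $d$ is a metric, and fix a rational $x\in(0,1)$. Splitting the block into many equal parts makes $u\to0$. If its complement also consists of many equal parts, then $z\to0$, and (8) gives $x^{\beta s}\le x^\gamma$, so $\gamma\le\beta s$. If the complement is one block, we get (7), which extends to all $x\in[0,1]$ by continuity.

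Conversely, assume the stated conditions. Since $\beta s\ge1$, the entropy $\mathcal H(p)=1-\|p\|_\beta^{\beta s}$ is concave. By Lemma 3.1 and Theorem 2.4 it suffices to prove (8).

If $s\le1$, the left side of (8) is nonincreasing in $z$. It is thus at most $x^{\beta s}(1-u^s)\le x^\gamma(1-u^s)$.

If $s>1$, the left side is nondecreasing in $z$, so we may take $z=(1-x)^\beta$. The function $g(v)=(z+x^\beta v^{1/s})^s$ is concave on $[0,1]$, because its derivative $x^\beta(zv^{-1/s}+x^\beta)^{s-1}$ is nonincreasing. Hence, by (7),

$$g(1)-g(u^s)\le(1-u^s)\big(g(1)-g(0)\big)\le(1-u^s)x^\gamma.$$

This is (8). ∎

In two ranges the inequality (7) can be eliminated.

**Corollary 4.3** *Let $\beta>1$ and $\gamma\ge1$.*

*(a) If $1<q\le\beta$, then $d$ is a metric if and only if $\gamma\le\beta s$.*

*(b) The function $d$ is a metric for all $q\ge\beta$ if and only if $\beta\ge\gamma+1$.*

**Proof.** Denote the left side of (7) by $L(x)$. In (a) we have $s\le1$, so $L(x)\le x^{\beta s}$, and (7) follows from $\gamma\le\beta s$.

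In (b) we have $s\ge1$. Suppose that $\beta\ge\gamma+1$, so that $\beta\ge2$ and $\gamma\le\beta s$. Put

$$m=x^\beta+(1-x)^\beta\le\max(x,1-x)^{\beta-1}.$$

For $x\ge\frac12$ we get $L(x)\le m\le x^{\beta-1}\le x^\gamma$. For $x\le\frac12$ we have $m\le1-x$, and the mean value theorem gives

$$L(x)\le s(1-x)^{s-1}x^\beta\le\big(1-(1-x)^s\big)x^{\beta-1}\le x^\gamma.$$

Suppose instead that $\beta<\gamma+1$. For $s>1$, the mean value theorem gives

$$L(1/s)\ge(1-1/s)^{\beta(s-1)}s^{1-\beta}\ge3^{-\beta}s^{1-\beta}.$$

This exceeds $s^{-\gamma}$ for large $s$, so (7) fails. ∎

For example, if $\gamma=1$ and $\beta\ge2$, then $d$ is a metric exactly when $q\ge2-1/\beta$. The boundary case is Arimoto's entropy.

We turn to $f$, the normalization of López de Mántaras [MÁN 91]. In [SIM 03] it was replaced by $e$, with which it agrees when the chain rule is exact. The following theorem determines when the original normalization can be kept.

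**Theorem 4.4** *The function $f$ is a metric if and only if either $\beta=q=\gamma=1$, or $1<q\le\beta$ and $1\le\gamma\le\beta s$.*

**Proof.** In the Shannon case $f=e$. Assume that $1<q\le\beta$, so that $s\le1$, and that $1\le\gamma\le\beta s$. By Corollary 4.3 and Theorem 2.4, conditions (C1)–(C3) hold. Let $\pi,\sigma,\tau\in\mathsf{PART}(A)$ with $\pi\ne\tau$, and put

$$\nu=\pi\wedge\tau,\qquad\mu=\nu\wedge\sigma,\qquad\delta=\mathcal H(\mu)-\mathcal H(\nu)\ge0.$$

For $B\in\pi$, let $a_B$ be the sum of $(|K|/|A|)^\beta$ over the blocks $K\subseteq B$ of $\nu$, and let $b_B\le a_B$ be the corresponding sum for $\mu$. Then

$$\begin{aligned}
\mathcal H(\mu|\pi)-\mathcal H(\tau|\pi)&=\sum_{B\in\pi}\Big(\frac{|B|}{|A|}\Big)^{\gamma-\beta s}(a_B^s-b_B^s)\ge\sum_{B\in\pi}(a_B^s-b_B^s)\\
&\ge\Big(\sum_Ba_B\Big)^s-\Big(\sum_Bb_B\Big)^s=\delta.
\end{aligned}$$

For the last inequality, replace the $b_B$ by the $a_B$ one at a time, and use $(z+a)^s-(z+b)^s\le a^s-b^s$ for $z\ge0$ and $a\ge b\ge0$. In the same way, $\mathcal H(\mu|\tau)-\mathcal H(\pi|\tau)\ge\delta$. By (C1) and Lemma 2.2,

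$$f(\pi,\sigma)+f(\sigma,\tau)\ge\frac{d(\pi,\sigma)+d(\sigma,\tau)}{\mathcal H(\mu)}\ge\frac{d(\pi,\tau)+2\delta}{\mathcal H(\nu)+\delta}\ge\frac{d(\pi,\tau)}{\mathcal H(\nu)}.$$

The final step holds because $d(\pi,\tau)\le\mathcal H(\pi)+\mathcal H(\tau)\le2\mathcal H(\nu)$. Thus $f$ is a metric.

Conversely, suppose that $f$ is a metric. Let $\theta_N$ consist of two blocks of size $N$ disjoint from $A$. By (4) and the continuity of the Sharma–Mittal entropy on each closed simplex,

$$\lim_{N\to\infty}(|A|+2N)^\gamma f(\pi+\theta_N,\sigma+\theta_N)=\frac{\overline d(\pi,\sigma)}{\mathcal H(\frac12,\frac12)}.$$

So $d$ is a metric. By Theorem 4.2, it remains only to exclude the case $\beta,q>1$, $s>1$.

Fix a rational $x\in(0,\frac13)$. Divide $A$ into sets $K,U,V,W$ of relative sizes $x$, $\frac13$, $\frac13$ and $w=\frac13-x$, and put $r=\frac13+x$. Consider

$$\pi=\{K\cup U,W\}+\iota_V,\qquad\tau=\{K\cup V,W\}+\iota_U,\qquad\sigma=\omega_W+\iota_{K\cup U\cup V}.$$

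Let $|A|\to\infty$ with these proportions fixed. Since $\beta>1$, the contribution of the singletons to the sums of $\beta$-th powers tends to zero. Hence

$$f(\pi,\tau)\to\frac{2r^\gamma\big(1-(x/r)^{\beta s}\big)}{1-(w^\beta+x^\beta)^s},\qquad f(\pi,\sigma)+f(\sigma,\tau)\to\frac{2r^\gamma}{1-w^{\beta s}}.$$

The triangle inequality therefore implies

$$(w^\beta+x^\beta)^s-w^{\beta s}\le(x/r)^{\beta s}(1-w^{\beta s})\le(3x)^{\beta s}.$$

For $s>1$ the left side is at least $sw^{\beta(s-1)}x^\beta$. Dividing by $x^\beta$ and letting $x\to0$ gives a contradiction. ∎

**Corollary 4.5** *For the entropy $\mathcal H_\beta$, with $\beta>0$ and $\gamma>0$, each of $d$, $e$ and $f$ is a metric if and only if $1\le\gamma\le\beta$.*

**Proof.** Take $q=\beta$ in Theorem 4.2, Corollary 4.3(a) and Theorem 4.4. ∎

The metrics $d$ and $e$ of [SIM 03] and those of [FUR 06] discussed in the Introduction lie on the two boundary lines $\gamma=1$ and $\gamma=\beta$ of this region. On the first line, the corollary adds that the distance of [SIM 03] remains a metric after division by $\mathcal H_\beta(\pi\wedge\sigma)$.

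## 5. Conclusions

With the usual weights, an entropy gives a metric on the partitions of every finite set precisely when it is the optimal expected cost of identifying a block by tests from some price list. A metric splitting criterion can therefore be designed by choosing prices. The resulting distance $d$ automatically has the monotonicity property of Corollary 2.5, and its normalization $e$ is also a metric. Our results are theoretical, and we have not measured the size or accuracy of the trees that such criteria produce.

For $\gamma>1$, Theorem 2.4 is still an exact criterion, but Theorem 3.6 shows that it admits nonconcave solutions, and we do not know a construction that generates all of them. We have characterized the metric property of $f$ only within the Sharma–Mittal family.

## 6. References

[ARI 71] ARIMOTO S., "Information-Theoretical Considerations on Estimation Problems", *Information and Control*, vol. 19, 1971, p. 181–194.

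[DAR 70] DARÓCZY Z., "Generalized Information Functions", *Information and Control*, vol. 16, 1970, p. 36–51.

[DEG 62] DEGROOT M. H., "Uncertainty, Information, and Sequential Experiments", *Annals of Mathematical Statistics*, vol. 33, 1962, p. 404–419.

[DON 00] VAN DONGEN S., "Performance Criteria for Graph Clustering and Markov Cluster Experiments", report INS-R0012, CWI, Amsterdam, 2000.

[FUR 06] FURUICHI S., "Information Theoretical Properties of Tsallis Entropies", *Journal of Mathematical Physics*, vol. 47, 2006, 023302; arXiv:cond-mat/0405600.

[GRÜ 04] GRÜNWALD P. D., DAWID A. P., "Game Theory, Maximum Entropy, Minimum Discrepancy and Robust Bayesian Decision Theory", *Annals of Statistics*, vol. 32, 2004, p. 1367–1433.

[HUF 52] HUFFMAN D. A., "A Method for the Construction of Minimum-Redundancy Codes", *Proceedings of the IRE*, vol. 40, 1952, p. 1098–1101.

[MÁN 91] DE MÁNTARAS R. L., "A Distance-Based Attribute Selection Measure for Decision Tree Induction", *Machine Learning*, vol. 6, 1991, p. 81–92.

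[MEI 05] MEILĂ M., "Comparing Clusterings: An Axiomatic View", *Proceedings of the 22nd International Conference on Machine Learning*, 2005, p. 577–584.

[RAJ 61] RAJSKI C., "A Metric Space of Discrete Probability Distributions", *Information and Control*, vol. 4, 1961, p. 371–377.

[RAS 14] RASTEGIN A. E., "On Generalized Entropies and Information-Theoretic Bell Inequalities under Decoherence", arXiv:1410.7889, 2014.

[SHA 75] SHARMA B. D., MITTAL D. P., "New Non-Additive Measures of Entropy for Discrete Probability Distributions", *Journal of Mathematical Sciences*, vol. 10, 1975, p. 28–40.

[SIM 03] SIMOVICI D. A., JAROSZEWICZ S., "Generalized Entropy and Decision Trees", *Extraction et Gestion des Connaissances (EGC)*, 2003.

[SIM 07] SIMOVICI D. A., "On the Axiomatization of Generalized Entropic Metrics", *37th International Symposium on Multiple-Valued Logic*, Oslo, 2007.
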